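\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CX}{\mathcal{C}_{\mathcal{X}}}
\newcommand{\CU}{\mathcal{C}_{\mathcal{U}}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\xcl}{x_{\mathrm{cl}}}
\newcommand{\bp}{\mathbf{p}}

\title{B\'ezier Reachable Polytopes:\\ A Short Proof with Explicit Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner in a layered architecture needs to know which references its tracker can follow within state and input limits. Csomay-Shanklin and Ames proved that linear inequalities on B\'ezier control points certify this, given a fully actuated planning model, a tracking certificate, Lipschitz data, a compact polytopic state constraint, and a box input constraint. We give a short proof under the same hypotheses. Bounding the inverse actuation matrix over the state constraint set removes the quadratic form, the semidefinite projection, and the set containment program from their argument, and gives the certificate in closed form. When the actuation matrix is constant, our polytope contains theirs, once three constants in their estimates are corrected.
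\end{abstract}

\section{Introduction}
Many autonomous systems divide their work between a planner, which proposes trajectories for a simple model, and a tracker, which makes the true system follow them \cite{matni}. The two layers can be combined safely when the planner accounts for the tracking error, as in tube model predictive control \cite{mayne} and FaSTrack \cite{fastrack}. A decision layer above them needs, in addition, a cheap test for whether a proposed trajectory is admissible.

Linear tests of this kind have a long history. Faiz, Agrawal, and Murray \cite{faiz} replace the constraints of a flat system by an inner polytope. Van Loock, Pipeleers, and Swevers \cite{vanloock} enforce constraints at all times through spline coefficients. For planner-tracker systems, \cite{multirate} gives second-order cone conditions on B\'ezier control points. Csomay-Shanklin and Ames \cite[Theorem~1]{brp} obtain linear conditions, which define their \emph{B\'ezier Reachable Polytopes}, and \cite{cluttered} applies these to path planning. The more recent work \cite{tube} also optimizes the error tube, but for nonlinear systems it takes a polytope of admissible virtual inputs as a hypothesis.

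The proof in \cite{brp} is the only proof of their theorem that we know. Its main step, \cite[Lemma~3]{brp}, bounds the planning input by a product of two variable factors. This gives an indefinite quadratic form, which is projected onto the positive semidefinite cone. A polyhedron is then fitted inside a sublevel set by a set containment program, whose solution is left to the accompanying code.

This paper shows that none of those steps is needed. The tightened state constraint already confines the plan to a compact set, and there one of the two factors is bounded by a constant. Every remaining estimate is then a nonnegative combination of $\infty$-norms plus an affine term, so the constraints are polyhedral from the start. Taking a worst case over states is a familiar device in constrained feedback linearization; see, e.g., \cite{simon,tiriolo}. The closed-loop Lipschitz estimates, the expansion of the norms, and the use of the convex hull property follow \cite{brp}, and we prove each of them here. The full argument is Lemma~\ref{lem:point} and the proof that follows it. The later sections examine the size of the resulting polytope.

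\section{Background}
We work in the setting of \cite{brp}. Throughout, $\|\cdot\|$ is the $\infty$-norm or its induced matrix norm, vector inequalities hold entrywise, and $I=[0,T]$ with $T>0$. The system to be controlled, $\Sigma$, is
\[
\dot x=f(x,u),\qquad x\in\X\subseteq\R^N,\quad u\in\mathcal U\subseteq\R^M .
\]

\begin{definition}
A \emph{planning model} for $\Sigma$ is a system $\Sigma_d$ with state space $\X_d$, together with maps $\Pi:\X\to\X_d$ and $\Psi:\X_d\to\X$ such that $\Pi\circ\Psi=\mathrm{id}$.
\end{definition}

Our planning model has coordinates $q_d\in\R^m$, input $u_d\in\R^m$, and state $x_d=(q_d,\dots,q_d^{(\gamma-1)})\in\X_d\subseteq\R^n$, where $n=\gamma m$. It evolves by
\begin{equation}\label{eq:plan}
q_d^{(\gamma)}=f_d(x_d)+g_d(x_d)u_d .
\end{equation}

\begin{assumption}\label{as:act}
The maps $f_d$ and $g_d$ are locally Lipschitz on $\R^n$, and $g_d$ is invertible at each point of $\X_d$.
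\end{assumption}

A trajectory of \eqref{eq:plan} is \emph{tracked} by applying a feedback $u=k(x,x_d,u_d)$ to $\Sigma$. We write $\xcl:I\to\X$ for the closed-loop solution.

\begin{definition}
A set-valued map $\mathcal E$ is a \emph{tracking certificate} if
\[
\xcl(t)-\Psi(x_d(t))\in\mathcal E(u_d(t))\quad\text{for all }t\in I.
\]
Its radius is $e(u_d)=\sup\{\|w\|:w\in\mathcal E(u_d)\}\ge0$.
\end{definition}

\begin{problem}
Given compact sets $\CX\subseteq\X_d$ and $\CU\subseteq\mathcal U$, find references whose tracking yields, for all $t\in I$,
\begin{equation}\label{eq:goal}
\Pi(\xcl)\in\CX,\qquad k(\xcl,x_d,u_d)\in\CU .
\end{equation}
\end{problem}

\section{B\'ezier Curves}
The Bernstein polynomials of degree $p$ on $I$ are
\[
z_j(t)=\binom pj\Big(\frac tT\Big)^j\Big(1-\frac tT\Big)^{p-j},\qquad j=0,\dots,p.
\]
They are a basis for the polynomials of degree at most $p$, so their column vector $z$ satisfies $\dot z=Hz$ for a constant matrix $H$. Control points $\bp\in\R^{m\times(p+1)}$ define the curve $q_d=\bp z$, whose derivatives are $q_d^{(i)}=\bp H^iz$. We also call the associated state curve $x_d(\cdot)$ a B\'ezier curve with control points $\bp$. Put $v=q_d^{(\gamma)}$. If $x_d(\cdot)$ takes values in $\X_d$, it solves \eqref{eq:plan} with input
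\begin{equation}\label{eq:ud}
u_d=g_d(x_d)^{-1}\big(v-f_d(x_d)\big).
\end{equation}

We treat $y=(x_d,v)\in\R^{n+m}$ as a single curve. Let $\vec\bp$ stack the columns of $\bp$, and let $H^i_j$ be column $j$ of $H^i$. Then $y(t)=\sum_jz_j(t)Y_j$, where
\begin{equation}\label{eq:Y}
Y_j=A_j\vec\bp,\qquad
A_j=\begin{bmatrix}H^0_j&\cdots&H^\gamma_j\end{bmatrix}^{\!\top}\otimes I_m .
\end{equation}
The $z_j$ are nonnegative on $I$ and sum to one, which gives the following standard fact.

\begin{property}[Convex Hull]\label{prop:hull}
For each $t\in I$, the point $y(t)$ is a convex combination of $Y_0,\dots,Y_p$.
\end{property}

\section{State and Input Constraint Satisfaction}
Two further hypotheses describe the constraints and the regularity of the tracker.

\begin{assumption}\label{as:sets}
The set $\CX=\{x_d\in\X_d:Cx_d\le d\}$ is nonempty and compact, where $C\in\R^{\ell\times n}$, and $\CU=\{u:\|u\|\le u_{\max}\}$.
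\end{assumption}

\begin{assumption}\label{as:lip}
The radius $e$ is $L_e$-Lipschitz, and $\Psi$ is $L_\Psi$-Lipschitz on $\CX$. Over the triples $(x,x_d,u_d)\in\X\times\CX\times\R^m$ with $\|x-\Psi(x_d)\|\le e(u_d)$, the map $\Pi$ is $L_\Pi$-Lipschitz in $x$, and $k$ is $L_k$-Lipschitz with respect to the sum of the norms of its three arguments.
\end{assumption}

These are the hypotheses used in \cite{brp}, with the domains written out. The constant $L_k$ is not listed in Assumption~3 of that paper but enters in its Lemma~1.

Fix any reference point $\bar x\in\CX$. Let $L_f$ be a Lipschitz constant of $f_d$ on $\CX$, let $K\in\R^\ell$ list the $1$-norms of the rows of $C$, and set
\[
\Gamma=\max_{x_d\in\CX}\|g_d(x_d)^{-1}\|,\qquad
\bar k=\|k(\Psi(\bar x),\bar x,0)\|.
\]
Both $L_f$ and $\Gamma$ are finite by Assumption~\ref{as:act} and compactness. Define four functions of $y=(x_d,v)\in\R^{n+m}$:
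\begin{equation}\label{eq:defs}
\begin{aligned}
r&=\|x_d-\bar x\|, &\quad s&=\|v-f_d(\bar x)\|,\\
\mu&=\Gamma\,(s+L_fr), &\quad \varepsilon&=e(0)+L_e\mu .
\end{aligned}
\end{equation}
Here $\mu$ will bound the planning input and $\varepsilon$ the tracking error. Let $\Sset$ be the set of $y$ such that
\begin{subequations}\label{eq:S}
\begin{align}
Cx_d+L_\Pi\,\varepsilon K&\le d,\label{eq:Sx}\\
\bar k+L_k\big(\varepsilon+(1+L_\Psi)r+\mu\big)&\le u_{\max}.\label{eq:Su}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:main}
Suppose that $\Sigma$ has planning model \eqref{eq:plan} and tracking certificate $\mathcal E$, and that Assumptions~\ref{as:act}--\ref{as:lip} hold. For each order $p$ and horizon $T$ there are a matrix $F$ and a vector $G$ such that tracking any B\'ezier curve $x_d:I\to\X_d$ with
\[
F\vec\bp\le G
\]
yields \eqref{eq:goal} for all $t\in I$. They can be chosen so that $F\vec\bp\le G$ holds exactly when $Y_0,\dots,Y_p\in\Sset$.
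\end{theorem}

The first assertion is \cite[Theorem~1]{brp}. An inconsistent system of inequalities would satisfy it vacuously, so the second assertion records which curves are accepted. We first treat a single instant of time.

\begin{lemma}\label{lem:point}
Under Assumptions~\ref{as:act}--\ref{as:lip}, let $(x_d,v)\in\Sset$ with $x_d\in\X_d$, and define $u_d$ by \eqref{eq:ud}. If $x\in\X$ and $\|x-\Psi(x_d)\|\le e(u_d)$, then $\Pi(x)\in\CX$ and $k(x,x_d,u_d)\in\CU$.
\end{lemma}

\begin{proof}
Since $L_\Pi\varepsilon K\ge0$, inequality \eqref{eq:Sx} gives $x_d\in\CX$. Hence $\Gamma$ and the Lipschitz constants apply at $x_d$, and
\begin{gather*}
\|u_d\|\le\Gamma\|v-f_d(x_d)\|\le\Gamma(s+L_fr)=\mu,\\
\|x-\Psi(x_d)\|\le e(0)+L_e\|u_d\|\le\varepsilon .
\end{gather*}
Because $x_d=\Pi(\Psi(x_d))$, we have $\|\Pi(x)-x_d\|\le L_\Pi\varepsilon$. Thus the point $\Pi(x)\in\X_d$ satisfies
\[
C\,\Pi(x)\le Cx_d+L_\Pi\varepsilon K\le d .
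\]
Finally, $\|x-\Psi(\bar x)\|\le\varepsilon+L_\Psi r$. Comparing $(x,x_d,u_d)$ with $(\Psi(\bar x),\bar x,0)$ and using \eqref{eq:Su} gives
\[
\|k(x,x_d,u_d)\|\le\bar k+L_k(\varepsilon+L_\Psi r+r+\mu)\le u_{\max}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:defs}, each of the $\ell+1$ rows of \eqref{eq:S} has the form $a^\top x_d+\alpha r+\beta s\le b$ with constants $\alpha,\beta\ge0$. As $r$ and $s$ are $\infty$-norms, this row is equivalent to the linear inequalities
\begin{equation}\label{eq:rows}
a^\top x_d\pm\alpha\,(x_d-\bar x)_i\pm\beta\,(v-f_d(\bar x))_{i'}\le b,
\end{equation}
taken over all $i\le n$, all $i'\le m$, and all four choices of sign. Collect them as $\Sset=\{y:\Lambda y\le h\}$, and put
\[
F=\begin{bmatrix}\Lambda A_0\\ \vdots\\ \Lambda A_p\end{bmatrix},\qquad
G=\begin{bmatrix}h\\ \vdots\\ h\end{bmatrix}.
\]
By \eqref{eq:Y}, the inequality $F\vec\bp\le G$ says that every $Y_j$ lies in the convex set $\Sset$. Property~\ref{prop:hull} then gives $y(t)\in\Sset$ for all $t\in I$. The tracking certificate lets us apply Lemma~\ref{lem:point} with $x=\xcl(t)$, which yields \eqref{eq:goal}.
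\end{proof}

\begin{remark}
The coefficients in \eqref{eq:rows} are explicit. Row $j$ of \eqref{eq:Sx} has $a^\top$ equal to row $j$ of $C$, and
\[
\beta=L_\Pi L_e\Gamma K_j,\quad \alpha=L_f\beta,\quad b=d_j-L_\Pi e(0)K_j .
\]
Row \eqref{eq:Su} has $a=0$, $b=u_{\max}-\bar k-L_ke(0)$, and
\[
\beta=L_k(1+L_e)\Gamma,\qquad \alpha=L_f\beta+L_k(1+L_\Psi).
\]
There are $4nm(\ell+1)$ inequalities per control point, the same number as in \cite{brp}.
\end{remark}

\section{B\'ezier Reachable Polytopes}
Write $\mathcal P=\{\vec\bp:F\vec\bp\le G\}$. If $L_k>0$, then \eqref{eq:Su} bounds $r$ at each $Y_j$, and hence bounds each column of $\bp$. So $\mathcal P$ is a polytope. For $p\ge2\gamma-1$, Hermite interpolation gives control points that depend linearly on the endpoints $x_d(0)$ and $x_d(T)$. Substituting them into $F\vec\bp\le G$ and fixing one endpoint produces forward and backward reachable polytopes, as in \cite{brp}.

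The polytope has nonempty interior if the reference point is an equilibrium at which the bounds leave some room.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\bar x=(\bar q,0,\dots,0)$, that $f_d(\bar x)=0$, and that
\[
C\bar x+L_\Pi e(0)K<d,\qquad \bar k+L_ke(0)<u_{\max}.
\]
Then the control points of the constant curve $q_d\equiv\bar q$ lie in the interior of $\mathcal P$.
\end{corollary}

\begin{proof}
For this curve every $Y_j$ equals $(\bar x,0)$, where $r=s=\mu=0$ and $\varepsilon=e(0)$. So \eqref{eq:S} holds strictly at every $Y_j$, and by continuity it holds for all nearby $\vec\bp$.
\end{proof}

\subsection{Reducing Conservatism}
The constant $\Gamma$ is pessimistic when $g_d$ varies widely over $\CX$. Subdividing $I$, as in \cite[Corollary~1]{brp}, removes this loss in the limit.

Take a partition $0=T_0<\dots<T_J=T$. Let $Y_{i0},\dots,Y_{ip}$ be the Bernstein coefficients of $y$ on $[T_{i-1},T_i]$, which are linear in $\vec\bp$. For each $i$ choose $\bar x_i\in\CX$ and $\rho_i\ge0$. Define $\Sset_i$ by \eqref{eq:S} and the extra inequality $r\le\rho_i$, using $\bar x_i$ in place of $\bar x$ and replacing $\Gamma$ by
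\[
\Gamma_i=\max\{\|g_d(x_d)^{-1}\|:x_d\in\CX,\ \|x_d-\bar x_i\|\le\rho_i\}.
\]

\begin{corollary}\label{cor:ref}
In the setting of Theorem~\ref{thm:main}, let $x_d:I\to\X_d$ be a B\'ezier curve.
\begin{enumerate}
\item The conditions $Y_{ij}\in\Sset_i$, for all $i,j$, are finitely many linear inequalities in $\vec\bp$. They imply \eqref{eq:goal} on $I$ when the curve is tracked.
\item Put $\nu=\|g_d(x_d)^{-1}\|\,\|v-f_d(x_d)\|$ and $\kappa=\|k(\Psi(x_d),x_d,0)\|$. Suppose that, for all $t\in I$,
\begin{equation}\label{eq:limit}
\begin{aligned}
Cx_d+L_\Pi\big(e(0)+L_e\nu\big)K&<d,\\
\kappa+L_k\big(e(0)+(1+L_e)\nu\big)&<u_{\max}.
\end{aligned}
\end{equation}
Then for every sufficiently fine partition there are $\bar x_i$ and $\rho_i$, depending on the curve, with $Y_{ij}\in\Sset_i$ for all $i,j$.
\end{enumerate}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:point} uses $\Gamma$ only to bound $\|g_d(x_d)^{-1}\|$, and $\Gamma_i$ does this when $r\le\rho_i$. The latter inequality is polyhedral. So the proof of Theorem~\ref{thm:main} applies on each subinterval, which gives 1).

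For 2), note that \eqref{eq:limit} keeps $x_d(t)$ in $\CX$. Let $\Delta$ be the length of the longest subinterval. The Bernstein coefficients of $\tau^l$ on $[0,1]$ are $\binom jl/\binom pl\in[0,1]$. Expanding the polynomial $y$ at $T_{i-1}$ therefore gives
\[
\|Y_{ij}-y(T_{i-1})\|\le c\Delta,\qquad
c=\sum_{l=1}^p\frac{T^{l-1}}{l!}\max_I\|y^{(l)}\| .
\]
Choose $\bar x_i=x_d(T_{i-1})$ and $\rho_i=c\Delta$. At $Y_{ij}$ we then have $r\le\rho_i$, and $s$ is within $c\Delta$ of $\|v(T_{i-1})-f_d(\bar x_i)\|$. Since $g_d^{-1}$ is uniformly continuous on $\CX$, the difference $\Gamma_i-\|g_d(\bar x_i)^{-1}\|$ tends to zero with $\Delta$, uniformly in $i$. Hence $\mu(Y_{ij})-\nu(T_{i-1})\to0$ uniformly in $i,j$. The left sides of \eqref{eq:S} at $Y_{ij}$ thus differ from those of \eqref{eq:limit} at $T_{i-1}$ by a uniformly vanishing amount. By continuity on the compact interval $I$, the inequalities \eqref{eq:limit} hold with a uniform margin. So $Y_{ij}\in\Sset_i$ once $\Delta$ is small.
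\end{proof}

\section{Results}
\subsection{Comparison with the Original Certificate}
For this comparison we correct three constants in \cite{brp}, none of which affects the statement of its theorem. In Lemma~1 there, the offset $e(0)$ should be $L_ke(0)$. In Lemma~2, the Euclidean row norms should be $1$-norms, because errors are measured in the $\infty$-norm. In Lemma~3, the second entry of the vector $\mathbf N$ should carry $a_3$ in place of $a_2$.

Let $L_{\mathcal G}$ be a Lipschitz constant of $g_d^{-1}$ on $\CX$. Define $\Sset^\star$ by \eqref{eq:S}, with $\mu$ replaced throughout by
\[
\mu^\star=\big(\|g_d(\bar x)^{-1}\|+L_{\mathcal G}\,r\big)(s+L_fr).
\]
The construction in \cite{brp} requires the points $Y_j$ to lie in a polyhedron inside $\Sset^\star$.

If $g_d$ is constant, then $\mu\le\mu^\star$, and so $\Sset^\star\subseteq\Sset$. For the same reference point and Lipschitz constants, $\mathcal P$ therefore contains the original polytope. This case covers both planning models used in \cite{brp}, the pendulum and the double integrator.

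If $g_d$ varies, we do not claim containment on a single interval. However, at any point with $x_d\in\CX$,
\[
\nu\le\mu^\star,\qquad \kappa\le\bar k+L_k(1+L_\Psi)r .
\]
So a curve in $\X_d$ that is accepted in \cite{brp}, for any reference points in $\CX$ and any subdivision, satisfies the non-strict form of \eqref{eq:limit}. Whenever these inequalities are strict, Corollary~\ref{cor:ref} certifies the curve as well.

\subsection{An Example with Variable Actuation}
Let both $\Sigma$ and $\Sigma_d$ be $\ddot q=\sin q+(1+q^2)u$ on $\R^2$, with $\Pi=\Psi=\mathrm{id}$ and $k=u_d$. If the system starts on the reference, tracking is exact and $e\equiv0$. Take $\CX=\{\|x_d\|\le1\}$ and $\bar x=0$. Then $\Gamma=L_f=L_k=L_\Psi=1$ and $\bar k=0$, so \eqref{eq:S} reads
\[
\|x_d\|\le1,\qquad 3\|x_d\|+|v|\le u_{\max}.
\]
With $T=2$, the rest-to-rest cubic $\bp=\begin{bmatrix}0&0&\theta&\theta\end{bmatrix}$ has
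\[
\begin{bmatrix}Y_0&Y_1&Y_2&Y_3\end{bmatrix}
=\theta\begin{bmatrix}0&0&1&1\\0&1&1&0\\ \frac32&\frac12&-\frac12&-\frac32\end{bmatrix}.
\]
It is accepted exactly when $|\theta|\le\min\{1,\,2u_{\max}/9\}$.

\section{Conclusion}
The theorem of Csomay-Shanklin and Ames follows from one bound on $g_d^{-1}$ over the state constraint set, the triangle inequality, and the convex hull property. The resulting matrices are explicit in that bound and the Lipschitz constants. The conservatism introduced by the bound is absent for constant actuation and otherwise vanishes under subdivision, in the sense of Corollary~\ref{cor:ref}.

\end{document}
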